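# A Short Proof that Unbalanced CO-Optimal Transport Is Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbalanced CO-optimal transport (UCOOT) aligns the samples and the features of two datasets and may discard mass at a price. The main theorem of Tran et al. (2023) bounds its value under contamination in terms of the mass $M$ transported between the clean data. We give a short proof of that inequality, with its original constants, for every $M\ge 1/2$. The restriction is necessary: for every $M<1/2$ the inequality has a counterexample with two source samples. The same proof shows that replacing $M$ by $\max\{M,1/2\}$ repairs the statement, and it gives a stronger bound along the way. A bound independent of the position of the outliers takes a single application of convexity.

## Introduction

CO-optimal transport (Redko et al. 2020) compares two data matrices through a coupling of their rows and a coupling of their columns. Since both couplings have prescribed marginals, one distant outlier can dominate the cost. Tran et al. (2023) introduced UCOOT, which replaces these constraints by Kullback-Leibler (KL) penalties. Their Theorem 1 says that the effect of outliers then saturates.

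Their proof perturbs both optimal couplings by an amount $t$. It expands each KL divergence of a product into sample, feature and mass terms, estimates the cross terms, reassembles the clean objective, and optimizes over $t$. We show that the expansion and the cross terms can be avoided by applying convexity to the objective as a whole.

**Related work.** For unbalanced optimal transport with one Dirac outlier, Fatras et al. (2021, Lemma 1) mix the clean plan with a damped independent plan and use the joint convexity of KL. Tran et al. build on that idea, and so do we. The scaling identity for KL, and the resulting relation between optimal value and optimal mass, are taken from Pham et al. (2020, Lemma 4); we reprove them for UCOOT. For unbalanced Gromov-Wasserstein (UGW; Séjourné, Vialard, and Peyré 2021), Kong et al. (2023) bound the contaminated value by the balanced clean value plus KL terms, which is close in spirit to our Proposition 2. Antony Oliver, Hartman, and Needham (2025) study robustness for a different, conic, distance. We know of no earlier alternative proof or correction of the UCOOT theorem.

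**Contributions.** The theorem of Tran et al. is false as stated, so it cannot be proved without a change. We determine exactly the values of $M$ for which it holds, prove it unchanged for all of them, and repair it for the others. No result of their paper is used.

| Bound | Range of validity | Argument |
|---|---|---|
| Original bound (2) | $M\ge 1/2$, and no smaller $M$ | Thm. 1, Prop. 1 |
| (2) with $\max\{M,1/2\}$ for $M$ | all $M$ | two test plans (Thm. 1) |
| (2) with $\delta$ for $\delta M$ | all $M$ | one test plan (Prop. 2) |

*Table 1: Forms of the robustness bound. The last is what the original argument gives once one coefficient is corrected (Remark 1).*

**Notations.** Measures are finite, nonnegative and Borel. We write $m(\pi)$ for the mass of $\pi$, and $\pi_{\#1},\pi_{\#2}$ for its source and target marginals. We set $\mathrm{KL}(\mu|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu-m(\mu)+m(\nu)$ when $\mu\ll\nu$, and $+\infty$ otherwise. We use two classical consequences of Jensen's inequality: KL is jointly convex, and it does not increase when both arguments are projected onto one factor of a product space (data processing).

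## Unbalanced CO-Optimal Transport (UCOOT)

We recall the objects of Tran et al., with the unit masses that their robustness proof also uses.

**Definition 1 (Sample-feature space).** A sample-feature space $\mathbb X=((\mathcal X^s,\mu^s),(\mathcal X^f,\mu^f),\xi)$ consists of two compact metric probability spaces and a continuous function $\xi:\mathcal X^s\times\mathcal X^f\to\mathbb R$.

Fix two such spaces $\mathbb X_1,\mathbb X_2$, an exponent $p\ge1$ and weights $\lambda_1,\lambda_2>0$. Put
$$\Lambda=\lambda_1+\lambda_2,\qquad \mu_k=\mu_k^s\otimes\mu_k^f,\qquad C=|\xi_1(x_1^s,x_1^f)-\xi_2(x_2^s,x_2^f)|^p .$$
A *plan* is a product $\pi=\pi^s\otimes\pi^f$ of a measure on $\mathcal X_1^s\times\mathcal X_2^s$ and a measure on $\mathcal X_1^f\times\mathcal X_2^f$. Its marginals are $\pi_{\#k}=\pi^s_{\#k}\otimes\pi^f_{\#k}$. Since the source probability measure $\nu$ will vary, we make it an argument of the penalty and of the objective:
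$$P(\pi|\nu)=\lambda_1\mathrm{KL}(\pi_{\#1}|\nu)+\lambda_2\mathrm{KL}(\pi_{\#2}|\mu_2),\qquad F(\pi|\nu)=\int C\,d\pi+P(\pi|\nu).\tag{1}$$
These formulas make sense for any measure $\pi$, product or not. The function $F$ is jointly convex in $(\pi,\nu)$, and $F(0|\nu)=\Lambda$.

**Definition 2 (UCOOT).** $\mathrm{UCOOT}(\mathbb X_1,\mathbb X_2)$ is the infimum of $F(\pi|\mu_1)$ over all plans $\pi$.

Tran et al. also require $m(\pi^s)=m(\pi^f)$. This does not affect the infimum, because every plan has a factorization with equal masses.

## Robustness of UCOOT

The contamination model is that of the original theorem.

**Assumption 1.** For $a\in\{s,f\}$, let $\alpha_a\in[0,1]$ and let $\varepsilon^a$ be a probability measure with compact support $\mathcal O^a$. The space $\widetilde{\mathbb X}_1$ has underlying sets $\mathcal X_1^a\cup\mathcal O^a$, measures
$$\widetilde\mu_1^a=\alpha_a\mu_1^a+(1-\alpha_a)\varepsilon^a,$$
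and a continuous extension of $\xi_1$. The maximum of $C$ over the enlarged sets is denoted by $\Delta_\infty$.

Write $\widetilde\mu_1=\widetilde\mu_1^s\otimes\widetilde\mu_1^f$, $U=\mathrm{UCOOT}(\mathbb X_1,\mathbb X_2)$ and $\widetilde U=\mathrm{UCOOT}(\widetilde{\mathbb X}_1,\mathbb X_2)$. As in the original statement, let $\pi=\pi^s\otimes\pi^f$ be an optimal clean plan, and set
$$M=m(\pi^s)=m(\pi^f),\qquad \alpha=\alpha_s\alpha_f,\qquad \delta=2\Lambda(1-\alpha),\qquad K=M+\frac UM+\delta .$$
We always have $0<M\le1$ (Lemma 1). Theorem 1 of Tran et al. asserts that
$$\widetilde U\le\alpha U+\delta M\left[1-\exp\left(-\frac{\Delta_\infty(1+M)+K}{\delta M}\right)\right].\tag{2}$$
Here and below, a term with prefactor $\delta$ is read as zero when $\delta=0$. We begin with the obstruction. All proofs are in the Appendix.

**Proposition 1 (The original bound fails below $1/2$).** *For all $\lambda_1,\lambda_2>0$, $p\ge1$ and $M\in(0,1/2)$, there are finite spaces satisfying Assumption 1, with transported mass $M$ and $0<\alpha<1$, for which (2) is false. If $M<\sqrt2-1$, any $\alpha\in(0,1)$ can be prescribed.*

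For example, take $\lambda_1=\lambda_2=1$ and $p=2$. Let the source be the $1\times1$ matrix $(2)$ and the target be $(0)$, and add to the source a row $(10)$ of weight $0.1$. Then $M=1/e$ and $\widetilde U\ge U=2(1-e^{-2})>1.72$. The right side of (2) is at most $0.9\,U+0.4/e<1.71$.

*Remark 1.* The error is in the last step of the original proof. With $s=\alpha_s(1-\alpha_f)+\alpha_f(1-\alpha_s)$, the terms multiplying $t\log t-t+1$ there add up to
$$\Lambda\,[sM+2(1-\alpha-sM)]=\delta-\Lambda sM .$$
This coefficient is recorded as $B'=sM\delta$ and then bounded by $\delta M$. The valid bound $\delta$ leads to (2) with both occurrences of $\delta M$ replaced by $\delta$.

Robustness itself survives, and follows from leaving the outliers untransported.

**Proposition 2 (Outliers have a bounded price).** *Under Assumption 1, $\widetilde U\le\alpha U+\delta/2$.*

Since $K\ge\delta$ and $1-e^{-1}>1/2$, this already improves on the corrected bound of Remark 1. To obtain (2) down to the exact threshold, we transport a little outlier mass.

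**Theorem 1 (Robustness of UCOOT).** *Under Assumption 1, let $N=\max\{M,1/2\}$. Then*
$$\widetilde U\le\alpha U+\frac\delta2\left[1-\frac M3\exp\left(-\frac{3\Delta_\infty}{2\Lambda}\right)\right],\tag{3}$$
*and consequently*
$$\widetilde U\le\alpha U+\delta N\left[1-\exp\left(-\frac{\Delta_\infty(1+N)+K}{\delta N}\right)\right].\tag{4}$$
*In particular, (2) holds whenever $M\ge1/2$.*

The obstacle to a direct convexity argument is that a mixture of two plans is usually not a product. It is a product when the two plans share a factor. We therefore perturb only one coupling, on the more contaminated side, and no cross terms arise. When very little clean mass remains, we use the independent plan instead.

*Remark 2.* The proof of Proposition 2 only rescales the clean plan. It therefore preserves the constraint $\pi^s=\pi^f$ and applies to UGW, with $\alpha_s=\alpha_f$. For measures of arbitrary mass, it gives $\widetilde U\le\alpha U+\lambda_1\big(m(\widetilde\mu_1)-\alpha\,m(\mu_1)\big)+\lambda_2(1-\alpha)\,m(\mu_2)$.

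## Discussion and conclusion

UCOOT is robust because its objective is jointly convex and the empty plan has a finite price. The exponential refinement needs one more observation: shrinking a plan by the factor $e^{-\Delta_\infty/\Lambda}$ offsets its entire transport cost. The original constants are valid for $M\ge1/2$, that is, for $U\le3\Lambda/4$. For clean datasets that are further apart, (3) or (4) should be used. The proof of Theorem 1 treats the two couplings differently, so for UGW we claim only Proposition 2.

## Appendix: Proofs related to UCOOT

### Robustness of UCOOT

If $\alpha=1$, then $\widetilde\mu_1=\mu_1$, so $\widetilde U\le U$ and all the bounds hold. We assume $\alpha<1$.

*Proof of Proposition 2.* Since $\widetilde\mu_1\ge\alpha\mu_1$, we have $\widetilde\mu_1=\alpha\mu_1+(1-\alpha)\eta$ for a probability measure $\eta$. By joint convexity,
$$\widetilde U\le F(\alpha\pi|\widetilde\mu_1)\le\alpha F(\pi|\mu_1)+(1-\alpha)F(0|\eta)=\alpha U+\delta/2.\qquad\square$$

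For Theorem 1, put $r=e^{-\Delta_\infty/\Lambda}\in(0,1]$.

**Lemma 1.** *For every plan $\sigma$ and probability measure $\nu$,*
$$F(r\sigma|\nu)\le\Lambda(1-r)+rP(\sigma|\nu).\tag{5}$$
*Moreover, $U=\Lambda(1-M^2)$ and $0<M\le1$.*

*Proof.* For $t>0$, the definition of KL gives
$$F(t\sigma|\nu)=tF(\sigma|\nu)+\Lambda(1-t)+\Lambda\,m(\sigma)\,t\log t .$$
Taking $t=r$ proves (5), because $\int C\,d\sigma\le\Delta_\infty m(\sigma)=-\Lambda\,m(\sigma)\log r$.

For $(\sigma,\nu)=(\pi,\mu_1)$, the left side is minimal at $t=1$. Its derivative there, $U-\Lambda+\Lambda M^2$, therefore vanishes. Finally, (5) for $(\sigma,\nu)=(\mu_1\otimes\mu_2,\mu_1)$ gives $0\le U\le\Lambda(1-r)<\Lambda$, so $0<M\le1$. $\square$

*Proof of Theorem 1.* The statement is symmetric in samples and features, so assume $\alpha_s\le\alpha_f$. Define the gain $g$ over Proposition 2 by
$$\widetilde U=\alpha U+\delta/2-\Lambda g=\Lambda(1-\alpha M^2-g).$$
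Then (3) says that $g\ge(1-\alpha)Mr^{3/2}/3$.

**Little clean mass: $\alpha M^2\le r/2$.** The independent plan $\widetilde\mu_1\otimes\mu_2$ has zero penalty relative to $\widetilde\mu_1$. Hence (5) gives $\widetilde U\le\Lambda(1-r)$, that is, $g\ge r-\alpha M^2\ge r/2$. This suffices, since $M,r\le1$.

**Enough clean mass: $\alpha M^2>r/2$.** Keep the feature coupling, and set
$$\sigma=(M\varepsilon^s\otimes\mu_2^s)\otimes\pi^f,\qquad\nu=\varepsilon^s\otimes\mu_1^f .$$
The marginals of $\sigma$ are $\varepsilon^s\otimes M\pi^f_{\#1}$ and $\mu_2^s\otimes M\pi^f_{\#2}$. Also, $M\pi^f_{\#k}$ is the projection of $\pi_{\#k}$ onto the features. By data processing,
$$P(\sigma|\nu)=\sum_{k=1}^2\lambda_k\mathrm{KL}(M\pi^f_{\#k}|\mu_k^f)\le P(\pi|\mu_1)\le U .$$
Lemma 1 then gives $F(r\sigma|\nu)\le\Lambda(1-rM^2)$.

With $w=\alpha_f-\alpha$, we have the convex combination
$$\widetilde\mu_1=\alpha\mu_1+w\nu+(1-\alpha_f)\,\widetilde\mu_1^s\otimes\varepsilon^f .$$
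Combine $\pi$, $r\sigma$ and $0$ with the same weights. The result $\alpha\pi+wr\sigma$ is a plan, because both terms have the factor $\pi^f$. By joint convexity,
$$\widetilde U\le\alpha U+w\Lambda(1-rM^2)+(1-\alpha_f)\Lambda,$$
that is, $g\ge wrM^2$. Since $\alpha_f\ge\sqrt\alpha$, we have $w\ge\sqrt\alpha(1-\sqrt\alpha)\ge\sqrt\alpha(1-\alpha)/2$. Together with $\sqrt\alpha M>\sqrt{r/2}$, this gives $g\ge(1-\alpha)Mr^{3/2}/(2\sqrt2)$. As $2\sqrt2<3$, (3) is proved.

**Recovering the original constants.** Let $A=\Delta_\infty(1+N)+K$. Using $\delta\le2\Lambda$, $N\ge1/2$ and $U/(\Lambda M)=1/M-M\ge1/M-1$, we get
$$\frac{2A}\delta\ge\frac{3\Delta_\infty}{2\Lambda}+\frac U{\Lambda M}+2\ge\frac{3\Delta_\infty}{2\Lambda}+\frac1M+1 .$$
The inequality $e^x\ge ex$ gives $e^{1+1/M}\ge e^2/M\ge3/M$, so $e^{-2A/\delta}\le Mr^{3/2}/3$. Thus (3) implies
$$\widetilde U\le\alpha U+b\,(1-e^{-A/b})$$
for $b=\delta/2$. The function $b(1-e^{-A/b})=\int_0^Ae^{-x/b}\,dx$ increases with $b$, so the same holds for $b=\delta N$. This is (4). $\square$

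### Failure of the original bound below $1/2$

*Proof of Proposition 1.* Let $\varphi(z)=z\log z-z+1$. For real $a$, the function $az+\Lambda\varphi(z)$ on $[0,\infty)$ has the unique minimizer $e^{-a/\Lambda}$ and the minimum $\Lambda(1-e^{-a/\Lambda})$.

Take all four clean spaces to be singletons, with $\xi_2=0$ and $|\xi_1|^p=c:=-2\Lambda\log M$. A plan of mass $z$ has objective $cz+\Lambda\varphi(z)$. The optimal plan therefore has mass $M^2$, its equal-mass factors have mass $M$, and $U=\Lambda(1-M^2)$.

Add one outlier sample of cost $L\ge c$, with $\alpha_s=\alpha\in(0,1)$, $\alpha_f=1$ and $\varepsilon^f=\mu_1^f$. A plan now puts masses $u$ and $v$ on the clean sample and the outlier. Write $z=u+v$ and $Z=\alpha e^{-c/\lambda_1}+(1-\alpha)e^{-L/\lambda_1}$. By the log-sum inequality, its objective satisfies
$$\lambda_1\left[u\log\frac u{\alpha e^{-c/\lambda_1}}+v\log\frac v{(1-\alpha)e^{-L/\lambda_1}}-z+1\right]+\lambda_2\varphi(z)\ \ge\ -\lambda_1z\log Z+\Lambda\varphi(z).$$
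Hence $\widetilde U\ge\Lambda(1-Z^{\lambda_1/\Lambda})$. The bracket in (2) is at most $1$, so (2) would imply
$$1-Z^{\lambda_1/\Lambda}\le\alpha(1-M^2)+2(1-\alpha)M.\tag{6}$$
As $\alpha\to0$ and $L\to\infty$, the two sides tend to $1$ and $2M$. When $M<1/2$, (6) therefore fails for small $\alpha$ and large $L$.

Finally, $L\ge c$ gives $Z^{\lambda_1/\Lambda}\le M^2$, so $\widetilde U\ge U$. For every $\alpha\in(0,1)$, (6) then forces $1-M^2\le2M$, that is, $M\ge\sqrt2-1$. $\square$
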